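# Equal-Size Clustering with Minimum Representation Constraints: A Constant-Factor Approximation for Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clusters serve as electoral districts, they should be compact, have equal populations, and give each group a majority in a prescribed number of districts. Lawless and Günlük model the last requirement as minimum representation fairness, and solve the resulting problem with a heuristic that has no approximation guarantee. We give a deterministic polynomial-time constant-factor approximation for their model when clusters have equal size and groups are disjoint. The numbers of clusters and groups are part of the input, and no constraint is violated. For $k$-medians the factor is an absolute constant for every representation threshold. For $k$-means it is constant whenever the quotas leave a constant fraction of each cluster unreserved, as a 51% threshold does. We also show that no finite factor is possible, unless P = NP, if cluster sizes may differ by two or if groups come from two sensitive features.

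**Key words:** Clustering, Approximation Algorithms, Integer Programming, Fair Machine Learning

## 1. Introduction

A group of voters can elect its own candidate only in districts where it is sufficiently numerous. Lawless and Günlük (2024) capture this with *minimum representation fairness* (MR-fairness): each group $g$ must make up an $\alpha$ fraction of at least $\beta_g$ clusters. Their formulation also allows lower and upper bounds on cluster sizes.

Their work leaves open whether a provably good MR-fair clustering can be computed. Their algorithm, MiniReL, reaches a local optimum that may be arbitrarily poor. Its assignment step is NP-hard, and its polynomial-time rounding can violate the thresholds. They also show that choosing centers by unconstrained clustering loses an unbounded factor.

We study the case that districting requires, in which all clusters have the same size. This additional constraint turns out to make the problem approximable, however many groups compete for seats.

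### 1.1. Related Work

We know of no approximation guarantee for MR-fair clustering in the literature. For proportional constraints, Bera et al. (2019) obtain constant factors with additive violations. Without violations, Dai et al. (2022) obtain $O(\log K)$ for $k$-medians in time exponential in the number of groups. For pairwise fairness, Vakilian (2026) obtains $O(\log K)$ for $k$-medians and $O(K\log K)$ for $k$-means in polynomial time. These methods rely on the freedom to merge fair clusters, which seat counts and size constraints remove.

Equal-size clustering has been studied for small $K$ (Ding 2018) and through kernelization (Bandyapadhyay et al. 2021). The work closest to ours in technique is on capacitated $k$-median (Li 2017, Dai and Li 2026). It obtains constant factors by violating a constraint by $1+\epsilon$, while the best ratio without violations reported by Dai and Li is $O(\log K)$.

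We borrow the round-or-cut scheme from that work and from Carr et al. (2000). Our inequality (7) is an analogue of Li's rectangle inequalities. We also use filtering (Charikar et al. 2002), moats (Goemans and Williamson 1995), region growing (Garg et al. 1996), the rent-or-buy viewpoint (Kumar et al. 2002), and laminar rounding (Krishnaswamy et al. 2011). The main new ingredients are the valid inequalities of Section 4.1 and the multiscale contraction of Section 4.2.

### 1.2. Main Contributions

- We give a constant-factor approximation for equal-size MR-fair $k$-medians, with any threshold and any number of disjoint groups.
- We extend it to $k$-means when the quotas leave room in each cluster.
- We prove that the problem is inapproximable if either equal sizes or disjoint groups is dropped.

Section 2 states these results and reduces the problem to assigning seats. Section 3 solves that problem using a rounding theorem, which Section 4 proves. The appendices contain the hardness proof and the treatment of squared distances.

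## 2. Minimum Representation Fair Clustering

The input is a set $\mathcal X$ of $n$ points with a metric $D$, groups $X_g\subseteq\mathcal X$, a threshold $\alpha\in(0,1]$, and integers $K,\beta_g,l,u$.

**Definition 1.** Group $g$ is *$\alpha$-represented* in a cluster $C$ if $|C\cap X_g|\ge\alpha|C|$. We then say that it has a *seat* in $C$. A partition of $\mathcal X$ into $K$ clusters is *feasible* if all sizes lie in $[l,u]$ and each group $g$ has at least $\beta_g$ seats.

The cost of a partition is $\sum_k\sum_{i\in C_k}D(i,c_k)^p$. For $k$-medians, $p=1$ and $c_k\in C_k$. For $k$-means, $p=2$, the space is Euclidean, and $c_k$ is unrestricted. Let OPT be the least cost of a feasible partition.

When $l=u=L:=n/K$, put
$$q=\lceil\alpha L\rceil,\qquad b=\lfloor L/q\rfloor,\qquad \delta=1-bq/L.$$
A seat requires $q$ points, and a cluster has room for $b$ seats.

**Theorem 1.** *Suppose that the groups are disjoint and $l=u=n/K$. A deterministic polynomial-time algorithm finds a feasible partition whenever one exists. Its cost is $O(1)\cdot\mathrm{OPT}$ for $k$-medians. If $\delta>0$, its cost is $O(\delta^{-2})\cdot\mathrm{OPT}$ for $k$-means.*

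All constants hidden in $O(\cdot)$ are absolute. If $1/2<\alpha\le1-1/L$, then $\delta\ge(1-\alpha)/2$. Thus the $k$-means factor is constant for $\alpha=0.51$ and every $L\ge3$.

### 2.1. An Inapproximability Result

**Theorem 2.** *Fix a rational $\alpha\in(1/2,1)$. For feasible instances on a line, and for either objective, deciding whether $\mathrm{OPT}=0$ is NP-hard in each of the following cases:*

1. *The groups are disjoint, $l=1$ and $u=n$.*
2. *The groups are disjoint and $u=l+2$.*
3. *The groups come from two sensitive features (two partitions of $\mathcal X$) and $l=u=2$.*

*Proof.* See Appendix A.

### 2.2. Reduction to Seat Assignment

The *seat assignment problem* (SAP) has disjoint groups $X_g$, a set $\mathcal I$ of sites, and integers $q,b,\beta_g$. Each group must receive $\beta_g$ seats at distinct sites, and each site holds at most $b$ seats. Every seat is filled with $q$ points of its group, and no point is used twice. The cost is the sum of $D^p$ from the seated points to their sites.

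**Theorem 3.** *For $p\in\{1,2\}$, SAP has a deterministic polynomial-time $O(1)$-approximation.*

*Proof of Theorem 1 from Theorem 3.*

**Choosing centers.** Solve SAP with the single group $\mathcal X$, sites $\mathcal X$, $K$ seats, quota $L$, and one seat per site. Moving a cluster's center to its best member at most doubles its cost. We therefore obtain an equal-size clustering of cost $O(\mathrm{OPT})$. Let $c(i)$ be the center of point $i$.

**Assigning seats.** The intersection sizes between these clusters and the optimal fair clusters, divided by $L$, form a doubly stochastic matrix. By Birkhoff's theorem and the triangle inequality, some bijection $\pi$ satisfies
$$L\sum_kD(c_k^*,c_{\pi(k)})^p=O(\mathrm{OPT}).$$
Moving the optimal seats along $\pi$ shows that SAP on our $K$ centers, with the actual groups, has optimum $O(\mathrm{OPT})$. Solve this instance, and let $c'(i)$ be the site of a seated point $i$.

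**Filling the clusters.** Give each center $L$ slots, some of which are occupied by seated points. Match the remaining points to vacant slots at minimum cost.

To bound this cost, start a random walk at each unseated point. From point $i$, choose a uniformly random slot of $c(i)$. Stop if it is vacant, and otherwise move to its occupant. Each slot can be chosen from exactly $L$ points, with probability $1/L$ from each. Induction on the number of steps shows that every point and slot receives at most one visit in expectation, over all walks together. Hence the walks stop almost surely, and their endpoints define a fractional perfect matching.

Put $\ell_i=D(i,c(i))+D(i,c'(i))$, omitting the second term for unseated points. Then $\sum_i\ell_i^p=O(\mathrm{OPT})$. The distance from the start of a walk to its final center is at most the sum of $\ell_i$ over its visits. This settles $p=1$.

For $p=2$, number the visits backwards as $\tau=1,2,\dots$. Cauchy–Schwarz gives $(\sum_\tau\ell_{i_\tau})^2\le2\sum_\tau\tau^2\ell_{i_\tau}^2$. Each step stops with probability at least $\delta$, so the expectation of $\tau^2$ given any visit is $O(\delta^{-2})$. The matching therefore costs $O(\delta^{-2}\mathrm{OPT})$.

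Finally, replace each center by the mean or the best member of its cluster. ∎

## 3. Mixed Integer Optimization Framework

Let $y_{gk}$ indicate a seat for group $g$ at site $k$, and let $z_{ik}$ assign point $i$ to site $k$. For a cost bound $\Theta>0$, consider the relaxation
$$
\begin{gathered}
\sum_kz_{ik}\le1,\qquad \sum_{i\in X_g}z_{ik}=qy_{gk},\qquad 0\le z_{ik}\le y_{gk}\le1\quad(i\in X_g),\\
\sum_ky_{gk}=\beta_g,\qquad \sum_gy_{gk}\le b,\qquad \sum_{i,k}D(i,k)^pz_{ik}\le\Theta .
\end{gathered}\tag{1}
$$
Given a point of (1), we will either separate it from all integer solutions of (1), or find a SAP solution of cost at most $\Gamma\Theta$, where $\Gamma$ is an absolute constant.

First truncate $D$ at $(2\Gamma\Theta)^{1/p}$. Add to each group $q$ dummy points at this distance from everything else, and fix their $z$ variables to zero. An integer solution of cost at most $\Gamma\Theta$ uses neither dummies nor truncated distances. The truncation level affects only the running time.

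### 3.1. A Graph for Each Group

For $p=1$, call the elements of $X_g$ and $\mathcal I$ *terminals*. Join each pair $v,v'$ by a *link*, which is a path of $1+\lfloor nD(v,v')/\Theta\rfloor$ unit edges. This gives a graph $G=(V,E)$ of polynomial size.

Let $\mu$ equal $1/q$ at each point of $X_g$ and zero elsewhere. For a flow $f$, let $\partial f$ denote outflow minus inflow. For a vector on $V$, its value on a set is the sum of its entries there.

**Definition 2.** A *state* $(\nu,s,w)$ consists of a vector $\nu$ on $V$, a *slack* $s\ge0$ on $V$, and edge weights $w\ge0$, such that
$$\mu-\nu-s=\partial f\qquad\text{for some flow with }|f|\le w.$$
It is *integral* if $\nu$ is integral. An inequality is *valid* if all integral states satisfy it.

Route $z_{ik}/q$ from $i$ to $k$, let $\bar w$ be the edge loads, and put $\bar s_i=(1-\sum_kz_{ik})/q$. With $y=(y_{gk})_k$, this defines a state $(y,\bar s,\bar w)$ that depends affinely on the point of (1). The vectors $\mu,y,\bar s$ are supported on terminals, and the dummies give $\bar s(V)\ge1$. The total loads $W_g=\sum_e\bar w_e$ satisfy $\sum_gW_g=O(n/q)$. Appendix B constructs a graph of terminals and links with the same properties for $p=2$.

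### 3.2. Network Flow Rounding

Fix a group and write $W=W_g$. Consider a flow $f^0$ and a laminar family $\mathcal L$ that contains $V$ and all singletons. Put $\tilde y=y+\partial f^0$.

A *rounding* is a pair $(\nu,f^1)$ such that, with $\tilde\nu=\nu+\partial f^1$, the numbers $\nu_v$, $f^1_e$ and $\tilde\nu(S)$ for $S\in\mathcal L$ are floors or ceilings of $y_v$, $f^0_e$ and $\tilde y(S)$, respectively.

**Theorem 4.** *In polynomial time we can find either a valid linear inequality violated by $(y,\bar s,\bar w)$, or $f^0$, $\mathcal L$ and a penalty $\Pi$ with the following properties.*

*(a) $\Pi$ is a sum of terms that each depend on a single $f^1_e$ or $\tilde\nu(S)$. Every random rounding with mean $(y,f^0)$ has $\mathbb E\,\Pi=O(W)$.*

*(b) For every rounding there are flows $h^1,h^2,h^3$, each supported on a forest and conserved at nonterminals, such that*
$$\nu-y-\bar s\le\partial(h^1+h^2+h^3),\qquad \sum_{j,e}\bigl(|h^j_e|+|h^j_e|^2\bigr)=O(\Pi).$$

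*Proof of Theorem 3.* Apply Theorem 4 to each group, and suppose that no inequality is violated. Form one circulation as follows.

- A source sends $\sum_gy_{gk}$ to site $k$, which sends $y_{gk}$ to its copy in the graph of group $g$.
- That graph carries the flow $-f^0$, and each vertex $v$ sends $\tilde y_v$ to the set $\{v\}$.
- Each $S\in\mathcal L$ sends $\tilde y(S)$ to its parent, and $V$ returns $\beta_g$ to the source.

Restrict every arc to lie between the floor and ceiling of its value. The resulting circulation polytope is integral. Each penalty term depends on an arc with at most two integer values, so it can be written as an affine function. A minimum-cost circulation therefore rounds all groups at once, with total penalty $O(n/q)$. It preserves the seat counts and site capacities.

For $p=1$, part (b) shows that the supply $\mu$ can fill the demand $\nu$ at graph cost $O(W+\Pi)$. Multiplying by $q\Theta/n$ and summing over groups gives a fractional assignment of cost $O(\Theta)$. Appendix B proves the same for $p=2$. With the seats fixed, assignment is a transportation problem and has an integral optimum.

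The inequalities in Section 4 have polynomial encoding length, independent of the query point. Hence, if $\Theta$ is at least the SAP optimum, the ellipsoid method finds a solution of cost at most $\Gamma\Theta$ in polynomial time (Grötschel et al. 1988). Try doubling values of $\Theta$, from below $\Gamma^{-1}$ times the least positive value of $D^p$ up to $2n\max D^p$. This also handles an optimum of zero. ∎

## 4. Proving the Rounding Theorem in Two Stages

The first stage moves supply so that rounding can create a shortage only near substantial slack. The second stage uses this slack to cover the shortages. We test each valid inequality that we use, and stop if it is violated. Thus we may assume that $(y,\bar s,\bar w)$ satisfies them all.

Fix $\eta=2^{-15}$. A *quotient* of $G$ identifies disjoint sets of vertices into nodes and deletes loops. States pass to quotients by summation. In a quotient $H$ we use the following notation.

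- $d$ is graph distance, and $B(v,r)=\{v':d(v,v')<r\}$.
- $w(U)$ is the weight of the edges with at least one end in $U$.
- A ball $B(v,r)$ of positive integer radius is *dense* if $\bar w(B(v,r))>\eta r$.
- $R(v)$ is the largest integer $r\ge0$ with $\bar s(B(v,r))\le\eta$. It is finite and 1-Lipschitz, and the closed ball of radius $R(v)$ has slack greater than $\eta$.
- $N_H$ rounds $\mu$ to the nearest integer at every node, with a fixed tie rule.

With $\phi^\pm=\max(\pm\phi,0)$, put
$$J_H(\phi)=\langle\phi,N_H-\mu\rangle-\langle\phi^-,\bar s\rangle.$$

### 4.1. Valid Inequalities for Sparse Regions

For a 1-Lipschitz function $\rho\ge0$, define
$$[x]_\rho=\max\{\langle\phi,x\rangle:\ \phi\text{ is 1-Lipschitz},\ 0\le\phi\le\rho\}.$$
This is monotone and sublinear in $x$, and $[x]_\rho\le a[x]_{\rho/a}$ for $a\ge1$. By duality,
$$[x]_\rho=\min\Bigl\{\sum_e|M_e|+\langle\rho,\tau\rangle:\ x\le\partial M+\tau,\ \tau\ge0\Bigr\}.\tag{2}$$
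Given an optimal $(M,\tau)$, let $\omega(v)$ be the total flow leaving $v$ plus $\rho(v)\tau_v$. These *charges* sum to $[x]_\rho$.

Write $\kappa_{v,r}=(r-d(v,\cdot))^+$. The next lemma says that a vector that is small in every ball cannot cancel an integer vector.

**Lemma 1.** *Suppose that $[\sigma]_{\kappa_{v,r}}\le r/48$ whenever $0<r\le\rho(v)$. Then $[x]_\rho\le24[x-\sigma]_\rho$ for every integer vector $x$.*

*Proof.* Let $X=[x]_{\rho/12}$. Take an integral optimum $(M,\tau)$ of (2) for $\rho/12$, and an optimal $\phi$ with least sum. By complementary slackness, $\phi$ drops by one along every arc carrying flow.

From a node $v$ with $\phi(v)>0$, explore along arcs that carry flow or on which $\phi$ rises by one. We must reach a node $v'$ with $\phi(v')=0$ or $\tau_{v'}\ge1$. Otherwise the reached set $S$ has $x(S)\le0$, and lowering $\phi$ slightly on $S$ contradicts its choice.

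Take a simple path to such a node, with $a$ edges. A prefix with $a'$ edges that ends at $v''$ has $(a'+\phi(v)-\phi(v''))/2$ descending edges, and each carries at least one unit.

- If $a\le\rho(v)/4$, put $r_v=a+\phi(v)$. The descents and the term $\rho(v')\tau_{v'}/12\ge\phi(v')$ give charge at least $r_v/2$.
- Otherwise put $r_v=\rho(v)/4$ and take $a'=\lceil r_v\rceil$. Since $\phi(v'')\le5a'/12$, this prefix has at least $r_v/4$ descents.

In both cases $\phi(v)\le r_v\le\rho(v)/3$, and the closed ball of radius $r_v$ about $v$ has charge at least $r_v/4$.

Greedily select disjoint balls of this kind, by decreasing radius. The selected radii $r_j$ sum to at most $4X$, and $\phi\le\max_j\kappa_{v_j,3r_j}$. Put $\phi_0=0$ and
$$\phi_j=\min\bigl(\phi,\max_{i\le j}\kappa_{v_i,3r_i}\bigr).$$
Each difference $\phi_j-\phi_{j-1}$ is 2-Lipschitz and lies between $0$ and $\kappa_{v_j,3r_j}$. Hence $\langle\phi,\sigma\rangle\le\sum_j6r_j/48\le X/2$. It follows that $[x-\sigma]_\rho\ge X/2\ge[x]_\rho/24$. ∎

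**Lemma 2.** *In a quotient $H$, let $\rho$ be integer-valued and 1-Lipschitz, with $0\le\rho\le R$. Suppose that no ball $B(v,r)$ with $r\le\rho(v)$ is dense, and put $U=\{\rho>0\}$. In polynomial time we either find a violated valid inequality or certify that*
$$J_H(\phi)\le175\,\bar w(U)\qquad\text{for all 1-Lipschitz }\phi\text{ with }|\phi|\le\rho.$$

*Proof.* Put $\sigma=N_H-\mu$. For an arbitrary integral state put $x=N_H-\nu$, so that $x-\sigma=s+\partial f$.

**Step 1: local bounds.** We show by induction on the integer $r\ge1$ that
$$[\pm\sigma]_{\kappa_{v,r}}\le r/192\qquad\text{whenever }r\le\rho(v).$$
Rounding the radius up, or scaling if it is below one, then gives the bound $r/96$ for real radii.

Put $\kappa=\kappa_{v,r}$ and $A=w(B(v,r))+r\,s(B(v,r))$, so that $[\pm(x-\sigma)]_\kappa\le A$. If $r=1$, then $|\sigma_v|\le|\nu_v-\mu_v|\le A$. If $r\ge2$, the induction hypothesis lets us apply Lemma 1 with the function $\min(\kappa,r-1)\ge\kappa/2$. This gives $[\pm x]_\kappa\le48A$. In either case,
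$$[\pm\sigma]_\kappa\le49\bigl(w(B(v,r))+r\,s(B(v,r))\bigr)\tag{3}$$
is valid, and its left side is a computable constant. At our state the right side is at most $98\eta r\le r/192$.

**Step 2: negative parts.** By Step 1 and Lemma 1, the inequality
$$[\nu-N_H]_\rho\le24\,w(U)\tag{4}$$
is valid, because $[\sigma-x]_\rho=[-s-\partial f]_\rho\le w(U)$. It can be separated by linear programming. At our state it gives $[-\sigma-\bar s]_\rho\le25\,\bar w(U)$.

**Step 3: positive parts.** Let $X=[\sigma]_{\rho/3}$, with optimal function $\psi$ and charges $\omega$. For an integral state, define
$$Y=\{v:\ s(B(v,\rho(v)/2))>1/96\},\qquad\rho'=\min(\rho/2,\ d(\cdot,Y)).$$
The vector $\sigma+s$ satisfies the hypothesis of Lemma 1 for $\rho'$. Thus $[x]_{\rho'}\le24w(U)$, and so $[\sigma]_{\rho'}\le25w(U)$.

Put $\psi'=\min(\psi,\rho')$. If $\psi'(v)<\psi(v)$, then $d(v,Y)<\rho(v)/3$, which implies $s(B(v,\rho(v)))>1/96$. The function $\psi-\psi'$ is nonnegative and 2-Lipschitz. Pairing it with $\sigma\le\partial M+\tau$ bounds $\langle\psi-\psi',\sigma\rangle$ by twice the charge of the nodes where $\psi'<\psi$. Therefore
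$$X\le25\,w(U)+192\sum_v\omega(v)\,s(B(v,\rho(v)))\tag{5}$$
is valid. At our state the last term is at most $192\eta X\le X/2$. Hence $[\sigma]_\rho\le3X\le150\,\bar w(U)$.

The lemma follows from $J_H(\phi)=\langle\phi^+,\sigma\rangle+\langle\phi^-,-\sigma-\bar s\rangle$. ∎

### 4.2. First Stage: Moving Fractional Parts to Hubs

Scan the terminals of $G$ by increasing $R$. Make $v$ a *hub* if all earlier hubs are at distance greater than $4R(v)$, and let $Z$ be the set of hubs.

A vertex $v$ is within $R(v)$ of a terminal $v'$, and $R(v')\le2R(v)$. Hence $d(v,Z)\le9R(v)$ for every vertex.

**Proposition 1.** *Unless we find a violated valid inequality, we can compute a flow $f'$, conserved at nonterminals, with $\sum_e|f'_e|=O(W)$ and the following property. For $\tilde\mu=\mu+\partial f'$ and every $v\notin Z$, the interval $[\tilde\mu_v-\bar s_v,\tilde\mu_v]$ contains an integer.*

*Proof.* The last property is unchanged if we add an integer flow to $f'$. We may therefore *buy* $O(W)$ edges and route over them for free, because their flows can later be reduced modulo one. Let $F$ be the bought set, and let $d_F$ be distance in $G$ when bought edges have length zero.

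**Step 1: contracting dense regions.** We build quotients $G_0=G,G_1,\dots$ and put $t_j=8^j$. Some nodes are *marked*. Each node has an *anchor* vertex and a *radius*, which bounds $d_F$ from the anchor to all vertices of the node. Original vertices have radius zero, and nodes created in phase $j$ have radius $96t_j$. We maintain two invariants.

- **(I1)** Every dense ball of $G_j$ with radius at most $t_j$ contains a marked node.
- **(I2)** Vertices whose nodes are at distance $\ell$ in $G_j$ have $d_F\le3\ell+384t_j$.

Initially, mark the vertices with $\bar w(\{v\})>\eta$. There are at most $2W/\eta$ of them.

In phase $j\ge1$, put $t=t_j$ and work in $G_{j-1}$. Choose a maximal disjoint family of dense balls that have radius at most $t$ and contain no marked node. Their centers and the marked nodes are the *seeds*. The center of every dense ball of radius at most $t$ is within $2t$ of a seed.

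Join seeds at distance at most $32t$, and call the resulting components *blocks*. For a block $Q$, let $Q^m$ consist of the nodes within distance $m$ of $Q$, and let $\operatorname{in}(m)$ be the weight of the edges inside $Q^m$. The sets $Q^{16t}$ are disjoint. Treat each block as follows.

1. Buy paths that connect its seeds' anchors along a spanning tree. By (I2), this costs $O(t|Q|)$.
2. Call $Q$ *light* if $\bar s(Q^{10t})\le\eta$, and *heavy* otherwise. Put $m_0=3t$ in the first case and $m_0=10t$ in the second.
3. Choose an integer $m\in[m_0,m_0+4t]$ that maximizes $\operatorname{in}(m)-\eta m/2$.
4. Identify $Q^m$ into one node, with a seed's anchor as its anchor. Mark this node if $m>m_0+2t$.

By (I2), every vertex in $Q^{16t}$ is within $d_F$-distance $96t$ of the new anchor.

To check (I1), consider a ball of radius $r\le t$ in $G_j$. If it avoids the new nodes, it is an old ball whose center is farther than $2t$ from every seed, so it is not dense. If it contains an unmarked new node, its weight is at most $\operatorname{in}(m+2r)-\operatorname{in}(m)\le\eta r$.

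To restore (I2), give each component of $(V,F)$ a *value*: the largest radius of any past or present node anchored in it. For each pair of vertices, take a shortest path of $G_j$ between their nodes, of length $\ell$. Lift it to a walk in $G$ as follows. On entering a node, go to its anchor, move within $F$ to the anchor of the last node on the path anchored in the same component, and continue from that node.

No component is used twice in this way. Let $\Sigma$ be the sum of their values, omitting one largest value. The walk has at most $\ell+192t+2\Sigma$ unbought edges.

- If $\Sigma\le\ell+96t$, then (I2) holds for this pair.
- Otherwise buy the walk. This costs at most $4\Sigma$ and lowers the total value by at least $\Sigma$.

Total value increases only when nodes are created. Thus all purchases together cost $O(T)$, where $T=\sum_jt_j\cdot(\text{number of seeds in phase }j)$.

Let $c_j$ be the weight of the edges that become loops in phase $j$, so that $\sum_jc_j\le W$. By (I1), each chosen dense ball has radius greater than $t_j/8$, and hence weight greater than $\eta t_j/8$. Its edges become loops in this phase, and an edge meets at most two chosen balls. Each newly marked node absorbs weight greater than $\eta t_j$. These two facts pay for all seeds, so $T=O(W)$ and $|F|=O(W)$.

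Stop after the first phase $j^*\ge1$ with $\eta t_{j^*}\ge W$. Then $G_{j^*}$ has no marked node and no dense ball.

Let $U_j$ be the union of the sets $Q^{m+t-1}$ of phase $j$. If the new node is unmarked, the edges meeting this set have weight at most $\operatorname{in}(m)+\eta t/2$. If it is marked, they all become loops by the end of the next phase. Measuring $U_j$ in $G_{j-1}$, we obtain
$$\sum_j\bar w(U_j)=O(W).$$

**Step 2: connecting to hubs.** Now fix $F$. Let $R_F(v)$ be the least radius of a closed $d_F$-ball about $v$ with slack greater than $\eta$. Starting from $F'=F$, we enforce $d_{F'}(v,Z)\le18R_F(v)$ for every $v$.

If $v$ violates this condition, then $R(v)>2R_F(v)$. Some vertex $v'$ has $d_F(v,v')\le R_F(v)$ and $d(v,v')\ge R(v)$. A shortest $d_F$-path to $v'$ contains more than $R(v)/2$ edges of $F$, and none of them is yet connected to $Z$ in $F'$. Buy this path and a shortest path from $v$ to $Z$. This costs at most $9.5R(v)$ and connects those edges to $Z$. The total cost is therefore at most $19|F|$.

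The anchor of a heavy block from phase $j$ has $R_F\le96t_j$. Connect each such anchor to $Z$, at total cost $O(T)$. Thus $|F'|=O(W)$.

**Step 3: bounding the routing cost.** Define an integer vector $N$ on $V$. Start with $N_G$. For each contraction of a set $Q^m$ in phase $j$, add $N_{G_j}(Q^m)-N_{G_{j-1}}(Q^m)$ at the new anchor. We claim that
$$\langle\phi,N-\mu\rangle-\langle\phi^-,\bar s\rangle\le O(W)\tag{6}$$
for every $\phi$ that is 1-Lipschitz in $d_{F'}$ and vanishes on $Z$. Note that $|\phi|\le18R_F$.

Put $\phi_0=\phi$. For a block $Q$ of phase $j$, let $c$ be the common value of $\phi$ at its seeds' anchors. If $Q$ is heavy, then $c=0$. For $v\in Q^{16t}$, let $\phi_j(v)$ be the number nearest to $\phi_{j-1}(v)$ in the interval
$$[\,c-108\,d(v,Q^m),\ c+108\,d(v,Q^m)\,].$$
Elsewhere put $\phi_j=\phi_{j-1}$.

Each new value lies between the old value and $c$, so induction gives $|\phi_j-\phi|\le96t_j$ on $V$. Consequently $|\phi_{j-1}-c|\le108t$ on $Q^{16t}$, and values change only in $U_j$. It follows by induction that $\phi_j$ is 108-Lipschitz on $G_j$.

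Write $R_j$ for $R$ in $G_j$. We next show by induction that $|\phi_j|\le10^4R_j$. This holds for $j=0$ because $R_F\le R_0$. For $j\ge1$, put $r=R_j(v)$ and consider the closed ball of radius $r$ about $v$.

- If $r\ge t$, then (I2) gives $R_F\le387r$ on the vertices of $v$. Hence $|\phi_j(v)|\le(18\cdot387+96)r$.
- If $r<t$ and the ball contains a new node, then it lies in that node's set $Q^{m+2t}$. The block must be heavy, so $|\phi_j(v)|\le108r$.
- Otherwise the ball is also a ball of $G_{j-1}$, and $R_{j-1}(v)\le r<t$. Only a heavy block can change the value at $v$, so $|\phi_j(v)|\le|\phi_{j-1}(v)|\le10^4r$.

Now put $\psi_j=\phi_{j-1}-\phi_j$. It is 216-Lipschitz on $G_{j-1}$ and bounded by $108t$. It vanishes outside $U_j$. It also vanishes at the marked nodes of $G_{j-1}$, where $\phi_{j-1}$ equals the anchor's value $c$. In heavy blocks $|\psi_j|\le|\phi_{j-1}|$, and in light blocks $R_{j-1}\ge t$ on its support. Hence $|\psi_j|\le10^4\rho_j$, where
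$$\rho_j=\min\bigl(t_{j-1},\ R_{j-1},\ d(\cdot,\text{marked nodes}),\ d(\cdot,U_j^{\,c})\bigr).$$

By (I1), Lemma 2 applies to $\rho_j$, which does not depend on $\phi$. It gives $J_{G_{j-1}}(\psi_j)\le O(\bar w(U_j))$. Applied to $R_{j^*}$, it gives $J_{G_{j^*}}(\phi_{j^*})\le O(W)$.

The definition of $N$ gives the telescoping identity
$$\langle\phi,N-\mu\rangle=\sum_j\langle\psi_j,N_{G_{j-1}}-\mu\rangle+\langle\phi_{j^*},N_{G_{j^*}}-\mu\rangle.$$
For the slack terms, $\phi_{j-1}^-=\psi_j^-+\phi_j^-$ except in light blocks. In a light block the difference is $O(t)$, on a set of slack at most $\eta$. These errors total $O(T)$, which proves (6).

**Step 4: obtaining the flow.** By (6) and linear programming duality, there are a vector $0\le s'\le\bar s$ and a flow $f'$ with $\mu+\partial f'=N+s'$ outside $Z$ and $\sum_{e\notin F'}|f'_e|=O(W)$. Compute them, and reduce the flow on $F'$ modulo one.

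At nonterminals $\mu=\bar s=0$, so $f'$ is constant modulo one along each link. On each link, replace it by its value of least magnitude. Both changes add integer flows, and the result has the required properties. ∎

### 4.3. Second Stage: Covering Shortages

*Proof of Theorem 4.* Take $f'$ and $\tilde\mu$ from Proposition 1, and put $\tilde y=\tilde\mu-\bar s$. Let $f^0$ be a basic minimum-cost flow with $\partial f^0=\tilde y-y$. It is supported on a forest and costs $O(W)$.

For a rounding, write $\xi=\tilde\nu-\tilde\mu$. Proposition 1 gives $\xi_v\le0$ at every nonhub.

**Moats and the penalty.** For an integer $r\ge0$, a *moat of level $r$* is a component of the subgraph induced by $\{v:d(v,Z)\le r\}$. It is *small* if its slack is less than one.

If a moat contains several hubs, each is within $2r+1$ of another and therefore has $R\le r$. The closed $R$-balls about these hubs are disjoint and lie in the moat. Thus a small moat has at most $1/\eta$ hubs and induced diameter $O(r+1)$.

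Define
$$\Pi=\sum_e|f^1_e-f^0_e|+\sum_{v\in Z}\xi_v^++\sum_r\ \sum_{S\text{ small moat of level }r}\xi(S)^+.$$
Let $\chi(a,a')$ be the expected value of $(\hat a-a')^+$, where $\hat a$ rounds $a$ to its floor or ceiling without bias. This function is convex in $a$ and 1-Lipschitz in each argument. The inequality
$$\chi(\nu(S),\mu(S))\le\sum_{e\text{ leaving }S}w_e\tag{7}$$
is valid, and we test it for hubs and small moats. For an unbiased rounding it gives
$$\mathbb E\,\xi(S)^+=\chi(\tilde y(S),\tilde\mu(S))\le2\sum_{e\text{ leaving }S}(\bar w_e+|f'_e|).$$
An edge leaves at most one moat over all levels, and at most two singletons. Also $\mathbb E|f^1_e-f^0_e|\le2|f^0_e|$. This proves (a), provided that $\mathcal L$ contains the small moats.

**Atoms.** Partition $V$ into *atoms*: the maximal small moats and the remaining single vertices. Let $r_A$ be the first level at which atom $A$ lies in a moat that is not small. Its *class* is the least $j\ge0$ with $r_A+1\le2^j$. Its *port* is one of its hubs, or its only vertex.

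Join adjacent atoms by an edge whose length is one plus the sum of their induced diameters. There is a constant $C$ with the following property. In the graph of atoms of class at most $j$, the atoms within $C2^j$ of any class-$j$ atom $A$ have total slack at least one.

To see this, take the moat $S\supseteq A$ of level $r_A$. It is a union of atoms of class at most $j$. Assign each of its vertices to a nearest hub. A shortest path to that hub stays in $S$ and meets no nonsingleton atom except the hub's own. Starting from a region that meets $A$, collect adjacent regions until we have $1/\eta$ of them or all of $S$. They have slack at least one and lie within atom distance $O(2^j)$ of $A$.

**Cells.** In rounds $j=0,1,\dots$ we partition the atoms of class at most $j$ into *cells*. In the graph of these atoms, choose a maximal set of class-$j$ atoms that are farther than $2C2^j$ from one another and from all existing cells. Each starts a new cell. Attach all other class-$j$ atoms to nearest cells along a shortest-path forest. Every cell then has slack at least one, and cells never merge.

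Maintain a rooted spanning tree of the vertices of each cell, extending it by breadth-first search in each round. After round $j$, its depth is $O(2^j)$.

Let $\mathcal L$ consist of $V$, the singletons, the small moats, the cells of every round, and the following sets. For each round $j$ and each vertex of a cell's tree, include the union of the class-$j$ atoms whose ports lie in the subtree of that vertex. This family is laminar. For every rounding, each cell has $\xi(\text{cell})\le0$.

**Routing between atoms.** For each $r<r_A$, all hubs of $A$ lie in small moats of level $r$ inside $A$. Since $\xi\le0$ at nonhubs,
$$\sum_A(r_A+1)\,\xi(A)^+\le\Pi.\tag{8}$$

Consider a cell in round $j$. Put the signed supply $(\tilde\nu-\tilde y)(A)\ge\xi(A)$ at the port of each class-$j$ atom. Route these supplies on the tree, balancing them at the root. By the choice of $\mathcal L$, each edge flow and the root balance have magnitude below one.

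From a path decomposition, keep an amount $\xi(A)^+$ leaving each atom. An atom $A'$ receives at most $\xi(A')^-$. Less than one unit ends in the root balance. Redirect it along the tree to ports of atoms in the cell that have not yet received $\xi(A')^-$. There is enough room, because $\xi(\text{cell})\le0$ and earlier transfers stayed inside the cell.

Call this round's flow $h^{(j)}$. It carries at most two units on each edge. Let $h^3=\sum_jh^{(j)}$, and let $j_e$ be the round in which edge $e$ enters a tree. Then
$$|h^3_e|+|h^3_e|^2\le5\sum_j(j-j_e+1)|h^{(j)}_e|.$$
A tree path has $O(2^{j'})$ edges with $j_e\le j'$. The sum of $j-j_e+1$ along a path of round $j$ is therefore $O(2^j)$. By (8), $\sum_e(|h^3_e|+|h^3_e|^2)=O(\Pi)$.

**Routing inside atoms.** Cancel positive against negative entries of $\xi$ inside small moats, by increasing level. Mass canceled at level $r$ travels a distance $O(r+1)$. The positive mass left after processing a moat $S$ is $\xi(S)^+$. Hence the total cost is $O(\Pi)$.

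Move the remaining positive mass to the port, and move mass received at the port to the remaining negative entries. This costs $O(2^j)$ per unit transferred in round $j$, which is again $O(\Pi)$ in total.

Within each atom, replace these movements by a basic minimum-cost flow with the same boundary. Together these flows form $h^2$. It is supported on a forest, and $\xi\le\partial(h^2+h^3)$. A nonsingleton atom has positive mass at most $1/\eta$ and receives less than two units, so $|h^2_e|=O(1)$.

Finally, put $h^1=f^0-f^1$, so that $|h^1_e|\le1$. The identity $\nu-y-\bar s=\xi+\partial h^1$ proves (b). ∎

## 5. Conclusion

With equal cluster sizes and any number of disjoint groups, MR-fair clustering admits a constant-factor approximation that meets every constraint exactly. No finite factor is possible, unless P = NP, once sizes may differ by two or groups overlap. Our constants are large and the algorithm uses the ellipsoid method, so it is not a practical replacement for MiniReL. We leave open the case $u=l+1$, and $k$-means with $\delta=0$.

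## Appendix A. Proof of Theorem 2

We reduce from three-dimensional matching, adapting the gadget of Lenstra et al. (1990). There are $m$ triples $(a,c,e)$ over three sets of size $n_0$. By duplicating triples, we may assume that every element occurs at least twice.

Each triple receives its own location on the line, so cost zero means that every cluster lies at a single location. Each element becomes a group. If $a$ occurs in $t_a$ triples, put $\beta_a=t_a-1$. Put $\beta_c=\beta_e=1$. A filler group has $\beta=0$.

In each construction below, a location can give a seat either to $a$ or to both $c$ and $e$. A perfect matching yields a solution of cost zero by taking the second option at the matched triples.

In Cases 1 and 2 we set $K=\sum_g\beta_g$. Since $\alpha>1/2$, every cluster then gives exactly one seat, and group $g$ receives exactly $\beta_g$ seats. We will show that, at cost zero, a location without an $a$-seat gives seats to both $c$ and $e$. Every $a$ has such a location, and no two of these locations share a $c$ or an $e$. They therefore form a perfect matching.

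**Case 1.** Write $\alpha=P/Q$ and put $M=2P+1$. Each location has $MQ$ points:

- $(M-2)P$ from a group private to that location, with $\beta=1$;
- $2P$ from $a$, and $P$ from each of $c$ and $e$;
- filler for the remainder.

The groups with seats at a location must contain at least $MP$ of its points. Without $a$, this requires both $c$ and $e$.

Both options are realized by clusters of size $(M-2)Q$ for the private group, $2Q$ for $a$, and $Q$ for each of $c$ and $e$. Over all required seats these sizes sum to $mMQ$, and every group has enough members. Ignoring locations, we thus always have a feasible partition.

**Case 2.** Choose $l$ and $q$ with $3\le q<l$ and $\lceil\alpha(l+j)\rceil=q+j$ for $j=0,1,2$. This is possible because the increments of $\lceil\alpha l\rceil$ are zero or one, and ones have density $\alpha>1/2$. Put $M=2q+2$. Each location has $Ml+2$ points:

- $(M-2)q$ from a private group with $\beta=M-2$;
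- $q+2$ from $a$, and $q+1$ from each of $c$ and $e$;
- $q$ from an auxiliary group, shared by all locations, with $\beta=m-n_0$;
- filler for the remainder.

Here $K=Mm$. At cost zero, each location holds at most $M$ clusters and hence exactly $M$. The private clusters have exactly $q$ private points each, so they have size $l$. The other two have total size $2l+2$, and they represent different groups because $q+2<2q$. An auxiliary cluster has size $l$, and a cluster for $c$ or $e$ has size at most $l+1$. Without $a$, both $c$ and $e$ are needed.

The two options use sizes $(l+2,l)$ for $a$ and the auxiliary group, or $(l+1,l+1)$ for $c$ and $e$. As in Case 1, the same sizes always give a feasible partition when locations are ignored.

**Case 3.** Each location has four points, with feature values $(a,c)$, $(a,e)$, $(\text{filler},c)$ and $(\text{filler},e)$. Put $K=2m$. A seat requires both points of a cluster to belong to the group.

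At cost zero, a location gives at most one $a$-seat, and it then gives none to $c$ or $e$. At most one location per $a$ remains. These locations must cover all elements $c$ and $e$, so they form a perfect matching.

The instance is always feasible. Pair the two $a$-points at each location, pair two filler points for each $c$ and each $e$, and pair the rest arbitrarily. ∎

## Appendix B. Proof of Theorem 3 for Squared Distances

We use a graph whose links have squared lengths, as Vakilian (2026) does. A path in this graph can be much cheaper than a direct assignment between its ends. We realize its cost by passing mass along intermediate data points. The quadratic term in Theorem 4(b) pays for congestion at those points.

**The graph.** Fix a group. For a site $k$, let $r_k$ be the least radius of a closed ball about $k$ that contains at least $q/2$ points of the group. Scan the sites by increasing $r_k$, and make $k$ a *relay* if all earlier relays are farther than $2r_k$. The relays' balls are disjoint.

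For a point or site $v$, put $\lambda(v)=\min_a(D(v,a)+r_a)$, where $a$ ranges over the relays, and let $a(v)$ attain the minimum. Then $\lambda(k)\le3r_k$ and $\lambda(i)\le D(i,k)+3r_k$.

The terminals are the points, the sites, and separate copies of the relays. Link each point or site $v$ to $a(v)$ with length $\lambda(v)$. Link each pair of relays with length equal to their distance. Every link at a relay $a$ has length at least $r_a$. A link of length $\ell$ consists of $1+\lfloor n\ell^2/\Theta\rfloor$ unit edges.

Route $z_{ik}/q$ along $i,a(i),a(k),k$. The squared lengths on this route sum to $O(D(i,k)^2+r_k^2)$. The constraints $z_{ik}\le y_{gk}$ give
$$\sum_{i\in X_g}z_{ik}D(i,k)^2\ge qy_{gk}r_k^2/2.$$
Hence $\sum_gW_g=O(n/q)$, and the rounding of Section 3.2 applies.

The resulting flows $h^1,h^2,h^3$ are constant along links. Regard them as one flow $h$ on three parallel copies of the links. Summing over all groups,
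$$\sum_{\text{links }e}\ell_e^2\bigl(|h_e|+h_e^2\bigr)=O(\Theta/q).\tag{9}$$

**Routes.** Reverse $h$ and decompose it into simple paths and cycles. Keep paths that deliver $(\nu_k-y_k)^+$ to each site $k$. By Theorem 4(b), they take at most $\bar s_i$ from a point $i$, at most $(y_k-\nu_k)^+$ from a site $k$, and nothing from a relay.

Combine these paths with the fractional assignment $z/q$. Every piece of mass needed by $\nu$ then starts at a data point, possibly takes one step of $z$, and possibly follows one path. At most $\mu_i$ starts at point $i$.

**Stops.** Root each of the three forests formed by the relay-to-relay links that carry flow. Each link is *owned* by its child endpoint, so a relay owns at most three links.

When a piece crosses such a link $e$, the link independently triggers a stop at its owner with probability $\pi_e=\min(1,1/|h_e|)$. The stop takes place at a uniformly random group member in the owner's ball. Two stops at the same relay count as one. The expected mass stopping at a relay is at most three, so at most $6\mu_i$ stops at point $i$.

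The stops divide each route into portions. Replace each portion by a direct hop, which is at most three times as long. Two relay-to-relay links $e,e'$ lie in the same portion only if no link strictly between them triggers a stop. Let $P_{ee'}$ be the probability that none does.

For fixed $e$, the sum of $\pi_{e'}P_{ee'}$ over the links $e'$ on one side is at most one, since these are probabilities of disjoint events. Using
$$2\ell_e\ell_{e'}\le\ell_e^2\,\pi_{e'}/\pi_e+\ell_{e'}^2\,\pi_e/\pi_{e'},$$
the relay-to-relay parts of the portions have expected total squared length at most $3\sum_e\ell_e^2/\pi_e$. A route has at most three other steps, which add a constant times their squared lengths and change this bound by a constant factor.

Taking expectations gives a collection $\mathcal P$ of weighted hops for each group. By (1) and (9), these collections have total squared cost $O(\Theta/q)$. The mass leaving any vertex $v$ is at most $7\mu_v$. The net effect of $\mathcal P$ turns $\mu$ into a vector $\mu'\ge0$ that equals $\nu$ on the sites.

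**From hops to an assignment.** We use a discrete form of an interpolation argument from optimal transport (see Peyre 2018). Put
$$\mu^{(j)}=\mu'+(6/7)^j(\mu-\mu')\ \ge\ (6/7)^j\mu.$$
Scale $\mathcal P$ by $\frac17(6/7)^j$. The scaled hops remove no more from any vertex than $\mu^{(j)}$ holds there. They therefore form a transport plan from $\mu^{(j)}$ to $\mu^{(j+1)}$.

The triangle inequality for the quadratic Wasserstein distance $\mathcal W_2$ now gives
$$\mathcal W_2(\mu,\mu')\le\sqrt{\operatorname{cost}(\mathcal P)/7}\ \sum_{j\ge0}(6/7)^{j/2}=O\Bigl(\sqrt{\operatorname{cost}(\mathcal P)}\Bigr).$$
Squaring, summing over groups, and multiplying by $q$ yields a fractional assignment of cost $O(\Theta)$ that fills every seat. ∎
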